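\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\ReLU}{ReLU}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Expressivity Theorem\\ for Convex-Ridge Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of a convex-ridge regularizer is a shallow neural network with tied weights and increasing activation functions.
Goujon, Neumayer, Bohra, Ducotterd, and Unser showed that linear splines with two knots suffice to approximate all such networks, whereas the ReLU does not.
In this work, we give a shorter proof of their theorem, in which every step concerns a single neuron.
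The limitation of the ReLU follows from one linear inequality between the values of the network at four points.
The approximation of both the network and the regularizer follows from one scalar estimate.
We also give a short proof that the associated reconstruction problem has a solution.
\end{abstract}

\section{Introduction}
In a linear inverse problem, one seeks an image $\vec x\in\R^d$ from noisy measurements $\vec y\approx\mat H\vec x$, where $\mat H\in\R^{M\times d}$.
Variational methods do so by minimizing
\begin{equation}\label{eq:objective}
    J(\vec x)=\tfrac12\|\mat H\vec x-\vec y\|^2+R(\vec x).
\end{equation}
A learnable choice for $R$, which descends from the fields of experts \cite{RB2009}, is the convex-ridge regularizer
\begin{equation}\label{eq:ridge}
    R(\vec x)=\sum_{i=1}^p\psi_i(\vec w_i^T\vec x),
\end{equation}
with weights $\vec w_i\in\R^d$ and convex profiles $\psi_i\colon\R\to\R$.

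\subsection{Choice of the Activation Functions}
Goujon \emph{et al.}\ \cite{GNBDU2023} learn $\nabla R$ as a neural network (NN) with activation functions $\psi_i'$.
Their main theoretical result, which we call the expressivity theorem, has three parts.
The ReLU cannot approximate all such NNs \cite[Proposition~III.3]{GNBDU2023}; increasing linear splines with two knots can \cite[Proposition~III.5]{GNBDU2023}; and both conclusions carry over to the regularizers in the $C^1$ norm \cite[Corollary~III.6]{GNBDU2023}.

For the first part, they restrict the NN to a line, rewrite it as a sum of convex and concave ReLU terms, and bound two sums of weights, selected by the positions of the knots, to show that a ramp is out of reach.
For the second, they expand a univariate interpolant into ramps, recast it as an NN with tied weights, and lift it to $\R^d$ with auxiliary matrices.
The third is deduced from the mean-value theorem on a convex domain.

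Related results exist for other constrained NNs.
Two knots also give maximal expressivity in deep Lipschitz-constrained NNs, where a limitation of the ReLU is derived from a bound that survives uniform limits \cite{NGBU2023}.
With nonnegative weights, ReLU NNs fail simply because they are convex; see, for instance, \cite{SSS2025}.
That argument is unavailable here, since convex and concave terms are mixed.
Lastly, a density result for gradients of \eqref{eq:ridge} is given in \cite[Theorem~4]{CPM2025}, for activation functions that are themselves universal approximators of increasing functions.

\subsection{Reduction to a Single Ridge}
In the present work, we only use properties that are preserved by sums, so that they can be checked one ridge at a time.
We keep two ideas of \cite{GNBDU2023}: the ramp as a counterexample to sums of convex and concave terms, and the classical expansion of an interpolant into ramps.
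Our contributions are the following.
\begin{itemize}
    \item {\bf A Four-Point Inequality:} The normal form and the estimates on the weights are replaced by the inequality $\Delta_2\leq\Delta_1+\Delta_3$ between three consecutive increments of the NN.
    We are not aware of an earlier use of it for this problem.
    \item {\bf One Scalar Estimate:} Repeating a weight makes the lifting to $\R^d$ unnecessary.
    The same estimate, integrated in one variable, gives density in $C^1$ on any compact domain, convex or not.
    \item {\bf Existence without Polyhedra:} The existence of minimizers of \eqref{eq:objective} is proved in \cite[Proposition~III.1]{GNBDU2023} through a polyhedral partition and a theorem on the distance between polyhedra.
    The same route is taken in \cite[Theorem~3]{NA2024} for piecewise-polynomial profiles.
    We show that the classical recession argument for noncoercive problems \cite{BBGT1988,A1996}, which we give in full, avoids both tools.
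\end{itemize}
The proofs rely on no cited result.
To ease the comparison, each statement has the same number as its counterpart in \cite{GNBDU2023}.

\section{Classes of Networks and Regularizers}
In this section, we fix the notation.
Throughout, $\|\cdot\|$ is the Euclidean norm and \emph{increasing} means nondecreasing.
A linear spline is a continuous piecewise-affine function on $\R$, and its knots are the points where its slope changes.
The basic example with two knots is the ramp
\begin{equation}
    r(t)=\min(\max(t,0),1).
\end{equation}

Let $\mathcal R$ be the set of regularizers \eqref{eq:ridge}, with $p$ arbitrary, whose convex profiles have Lipschitz-continuous derivatives $\sigma_i=\psi_i'$.
Their gradients are the NNs
\begin{equation}\label{eq:network}
    \nabla R(\vec x)=\mat W^T\V\sigma(\mat W\vec x)=\sum_{i=1}^p\vec w_i\,\sigma_i(\vec w_i^T\vec x),
\end{equation}
where $\mat W$ has rows $\vec w_i^T$ and the $\sigma_i$ are arbitrary increasing Lipschitz-continuous functions.
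We denote the set of these NNs by $\mathcal E$ and call each summand in \eqref{eq:network} a \emph{neuron}.

The subsets $\mathcal R_m\subset\mathcal R$ and $\mathcal E_m\subset\mathcal E$ are obtained when every $\sigma_i$ is an increasing linear spline with at most $m$ knots.
All these sets are closed under addition.
The ReLU NNs $\mat W^T\ReLU(\mat W\cdot-\vec b)$ belong to $\mathcal E_1$, as seen by taking $\sigma_i=\ReLU(\cdot-b_i)$.
On a compact set $\Omega\subset\R^d$, errors are measured with
\begin{align}
    \|\V f\|_{C(\Omega)}&=\sup_{\vec x\in\Omega}\|\V f(\vec x)\|,\\
    \|R\|_{C^1(\Omega)}&=\|R\|_{C(\Omega)}+\|\nabla R\|_{C(\Omega)}.
\end{align}

\section{Analysis of the Profile Functions}
In this section, we first treat the reconstruction problem and then the expressivity theorem.
The two subsections are independent.

\subsection{Existence and Stability of Reconstructions}
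The idea is to add a small quadratic penalty to $J$.
If the penalized minimizers escaped to infinity, then one step back would improve them.

\begin{proposition}\label{pr:existence}
If each profile $\psi_i\colon\R\to\R$ in \eqref{eq:ridge} is convex and has a minimizer, then \eqref{eq:objective} has a minimizer for every $\mat H$ and $\vec y$.
\end{proposition}
\begin{proof}
The data term is itself a sum of ridges, with profiles $\frac12(\cdot-y_j)^2$.
After adding these to the list, we have $J=\sum_i\psi_i(\vec w_i^T\cdot)$, where each $\psi_i$ is convex with a minimizer $t_i$.
As $J$ is continuous and bounded below, $J+\|\cdot\|^2/k$ has a minimizer $\vec x_k$ for each integer $k\geq1$.
Since $J(\vec x_k)\leq J(\vec x)+\|\vec x\|^2/k$ for all $\vec x$, any cluster point of $(\vec x_k)$ minimizes $J$.

Suppose that there is none.
Then $\|\vec x_k\|\to\infty$, and we pass to a subsequence along which $\vec x_k/\|\vec x_k\|$ tends to a unit vector $\vec v$.
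For large $k$, the number $\vec w_i^T(\vec x_k-\vec v)$ lies in the closed interval with endpoints $t_i$ and $\vec w_i^T\vec x_k$.
Indeed, either $\vec w_i^T\vec v=0$, or $\vec w_i^T\vec x_k$ tends to infinity with the sign of $\vec w_i^T\vec v$.
By convexity, $\psi_i(\vec w_i^T(\vec x_k-\vec v))\leq\psi_i(\vec w_i^T\vec x_k)$, and hence $J(\vec x_k-\vec v)\leq J(\vec x_k)$.
Moreover, $\vec v^T\vec x_k\to+\infty$, so that $\|\vec x_k-\vec v\|<\|\vec x_k\|$ for large $k$.
This contradicts the choice of $\vec x_k$.
\end{proof}

It is left open in \cite{GNBDU2023} whether Proposition~\ref{pr:existence} extends to general convex regularizers.
The standard example of a closed convex set with a nonclosed projection shows that it is not enough for $R$ to attain its minimum.
Indeed, for $R(\vec x)=\max(e^{x_1}-x_2,0)^2$ on $\R^2$, the objective $\frac12x_2^2+R(\vec x)$ is positive everywhere but tends to zero along $(-k,0)$.

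Once existence is known, stability follows from the monotonicity argument of \cite{GNBDU2023}, which we recall for completeness.

\begin{proposition}\label{pr:stability}
Let the profiles in Proposition~\ref{pr:existence} be differentiable, and let $\vec x_1,\vec x_2$ minimize \eqref{eq:objective} for the data $\vec y_1,\vec y_2$, respectively.
Then, $\|\mat H\vec x_1-\mat H\vec x_2\|\leq\|\vec y_1-\vec y_2\|$.
\end{proposition}
\begin{proof}
Optimality gives $\nabla R(\vec x_q)=\mat H^T(\vec y_q-\mat H\vec x_q)$ for $q=1,2$.
With $\vec u=\mat H(\vec x_1-\vec x_2)$, the convexity of $R$ yields
\begin{align}
    0&\leq(\vec x_1-\vec x_2)^T\bigl(\nabla R(\vec x_1)-\nabla R(\vec x_2)\bigr)\notag\\
    &=\vec u^T(\vec y_1-\vec y_2)-\|\vec u\|^2.
\end{align}
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Expressivity of One and Two Knots}
The difference between one and two knots is visible on three consecutive intervals of equal length.
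With one knot, the increments of an increasing spline form a nonnegative monotone sequence.
With two knots, they can be $0,1,0$.

\begin{proposition}\label{pr:oneknot}
Let $\Omega\subset\R^d$ be a compact set whose interior is nonempty.
Then, $\mathcal E_1$ is not dense in $\mathcal E$ for $\|\cdot\|_{C(\Omega)}$.
In particular, the ReLU NNs are not dense.
\end{proposition}
\begin{proof}
Pick four points $\vec x_j=\vec x_0+j\vec v\in\Omega$, $j=0,\ldots,3$, with $\vec v\neq\vec 0$, and set $\Delta_j\V f=\vec v^T(\V f(\vec x_j)-\V f(\vec x_{j-1}))$ for $j=1,2,3$.
We claim that every $\V f\in\mathcal E_1$ satisfies
\begin{equation}\label{eq:fourpoint}
    \Delta_2\V f\leq\Delta_1\V f+\Delta_3\V f.
\end{equation}
By linearity, it suffices to consider one neuron $\V f=\vec w\,\sigma(\vec w^T\cdot)$.
Then, $\Delta_j\V f$ is the increment over $[j-1,j]$ of $t\mapsto a\,\sigma(at+b)$, where $a=\vec w^T\vec v$ and $b=\vec w^T\vec x_0$.
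This function is increasing, whatever the sign of $a$, so that all $\Delta_j\V f\geq0$.
Having at most one knot, it is convex or concave, so that $\Delta_2\V f\leq\Delta_3\V f$ or $\Delta_2\V f\leq\Delta_1\V f$.
This proves \eqref{eq:fourpoint}.

Inequality \eqref{eq:fourpoint} passes to uniform limits on $\Omega$.
However, it fails for the neuron $\V g\in\mathcal E_2$ given by
\begin{equation}
    \V g(\vec x)=\vec v\,r\bigl(\vec v^T(\vec x-\vec x_1)/\|\vec v\|^2\bigr),
\end{equation}
whose values at the four points are $\vec 0,\vec 0,\vec v,\vec v$.
\end{proof}

\begin{remark}
The proof applies to any mixture of increasing activation functions that are each convex or concave, such as the leaky ReLU and the softplus.
It is also quantitative.
An error $\varepsilon=\|\V f-\V g\|_{C(\Omega)}$ changes each $\Delta_j$ by at most $2\varepsilon\|\vec v\|$, while $\V g$ violates \eqref{eq:fourpoint} by $\|\vec v\|^2$.
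Hence, $\varepsilon\geq\|\vec v\|/6$ for every $\V f\in\mathcal E_1$.
\end{remark}

Conversely, ramps and constants are all that is needed.

\begin{proposition}\label{pr:twoknots}
For every compact set $\Omega\subset\R^d$ and every $m\geq2$, the set $\mathcal E_m$ is dense in $\mathcal E$ for $\|\cdot\|_{C(\Omega)}$.
\end{proposition}
\begin{proof}
Since $\mathcal E_m$ is closed under addition, it suffices to approximate one neuron $\vec w\,\sigma(\vec w^T\cdot)$, where $\sigma$ is increasing and $L$-Lipschitz.
Choose $a<b$ with $\vec w^T\vec x\in[a,b]$ for all $\vec x\in\Omega$.
For $n\geq1$, let $h=(b-a)/n$, $t_k=a+kh$, and
\begin{equation}\label{eq:ramps}
    s(t)=\sigma(a)+\sum_{k=0}^{n-1}\bigl(\sigma(t_{k+1})-\sigma(t_k)\bigr)\,r\Bigl(\frac{t-t_k}{h}\Bigr).
\end{equation}
Each term is an increasing linear spline with at most two knots.
Hence, $\vec w\,s(\vec w^T\cdot)$ belongs to $\mathcal E_m$, being a sum of $n+1$ neurons with the same weight $\vec w$.
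The functions $s$ and $\sigma$ are increasing and, by telescoping, agree at $t_0,\ldots,t_n$.
On $[t_k,t_{k+1}]$, both thus take values in $[\sigma(t_k),\sigma(t_{k+1})]$, which gives
\begin{equation}\label{eq:scalar}
    |s-\sigma|\leq Lh\quad\text{on }[a,b].
\end{equation}
The error on $\Omega$ is at most $\|\vec w\|Lh$, which vanishes as $n\to\infty$.
\end{proof}

To approximate the regularizers, it remains to integrate \eqref{eq:scalar}.

\begin{corollary}\label{co:regularizers}
For every compact set $\Omega\subset\R^d$ and every $m\geq2$, the set $\mathcal R_m$ is dense in $\mathcal R$ for $\|\cdot\|_{C^1(\Omega)}$.
If the interior of $\Omega$ is nonempty, then the regularizers with gradient in $\mathcal E_1$, and in particular those whose gradient is a ReLU NN, are not dense.
\end{corollary}
\begin{proof}
Again, it suffices to approximate one ridge $\psi(\vec w^T\cdot)$.
Take $s$ as in \eqref{eq:ramps} for $\sigma=\psi'$ and let $\varphi(t)=\psi(a)+\int_a^ts(u)\,\mathrm du$.
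Termwise integration shows that $\varphi(\vec w^T\cdot)\in\mathcal R_m$, and \eqref{eq:scalar} yields
\begin{equation}
    \|(\varphi-\psi)(\vec w^T\cdot)\|_{C^1(\Omega)}\leq(b-a+\|\vec w\|)Lh\to0.
\end{equation}
The second claim follows from Proposition~\ref{pr:oneknot}, since every element of $\mathcal E$ is the gradient of an element of $\mathcal R$ and since convergence in $C^1(\Omega)$ implies uniform convergence of the gradients.
\end{proof}

\section{Conclusion}
We have proved the expressivity theorem of \cite{GNBDU2023} by looking at one neuron at a time.
Neurons with one knot satisfy a linear inequality that the ramp violates, while sums of ramps and a constant interpolate any increasing activation function on a grid.
The argument is the same in every dimension and does not require a convex domain.
The existence of reconstructions likewise reduces to an inequality for a single ridge.

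\end{document}
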